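# The Limits of Double Robustness in Exactly Matched Case-Control Designs with Known Incidence Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan (2008) showed that known incidence probabilities turn a double robust estimator for prospective data into one for case-control data. With $n$ cases, relative error $\alpha$ in the fitted outcome regression and error $\beta$ in the fitted treatment mechanism, its error is of order $n^{-1/2}+\alpha\beta$. We determine, up to constants, how far this can be improved for the marginal relative risk when each case has a fixed number $J$ of controls matched exactly on all adjustment covariates. We assume a binary exposure, positivity, and risks that are at most $1/3$ and comparable to the marginal incidence $q_0$. The incidence in each matching category is known, the number of categories is unrestricted, and rates are worst cases over the initial fits. If the dependence within matched sets is unspecified, the product rate is optimal. If the members of a set are conditionally independent, it generally is not. For $J\ge2$ and $q_0$ bounded away from zero, the minimax rate under $L^r$ errors, $r\in\{2,3,\dots,\infty\}$, is $n^{-1/2}+\varepsilon^2+\varepsilon\beta^{\min(J,r-1)}$, where $\varepsilon=\min(\alpha,\beta)$. It is attained by taking the smaller of two sample means in each exposure arm. We find the minimax rate uniformly in $q_0$ and in the amount of dependence. Under conditional independence we also find the best rate among double robust estimators, and one estimator that attains it without knowing $\alpha$ or $\beta$. For rare outcomes, double robustness can cost a power of $n$.

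## 1 Introduction

Case-control weighting preserves the expectation of every estimating function (van der Laan, 2008, Theorem 3). It therefore preserves the product of two errors that forms the bias of a double robust estimator. A matched set, however, contains several subjects with the same covariates, and a weighted sum over subjects never uses their joint distribution. This article measures what that joint distribution is worth.

### 1.1 Formulation of the matched estimation problem.

**Population and parameters of interest.** Let $(W,A,Y)\sim P^*$, where $A$ and $Y$ are binary and $W$ takes values in a finite set $\mathcal W$ of arbitrary size. Write
$$q=q_0=P^*(Y=1),\qquad \pi(w)=P^*(Y=1\mid W=w),$$
$$g_a(w)=P^*(A=a\mid W=w),\qquad Q_a(w)=P^*(Y=1\mid A=a,W=w),\qquad R_a=Q_a/\pi .$$
The treatment specific mean is $\psi_a=E^*Q_a(W)$. It equals $EY_a$ under consistency and no unmeasured confounding. If $E_1$ denotes expectation over the distribution of $W$ among cases, then
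$$\theta_a\equiv\psi_a/q=E_1R_a(W).$$
The parameter $\Psi$ is either the relative risk $\theta_1/\theta_0$ or the scaled risk difference $\theta_1-\theta_0$. All results hold for both.

**Matched sampling and dependence.** We use Case-Control Design II of van der Laan (2008), with matching variable $M=W$. There are $n$ independent and identically distributed matched sets $(W,A_0,A_1,\dots,A_J)$. The case $(W,A_0)$ is drawn given $Y=1$. Given $W$, each control exposure $A_k$ has the distribution of $A$ given $W$ and $Y=0$.

That article considers both a model in which the members of a set are independent given $W$ and a model that leaves their dependence unspecified. We interpolate between them. For every $w$, the conditional law of $(A_0,\dots,A_J)$ is assumed to be within total variation distance $\tau\in[0,1]$ of the product of its marginals. The two models are $\tau=0$ and $\tau=1$.

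**Known quantities and initial fits.** The analyst knows $q$ and $\pi$, and has fits $\hat g_1$, $\hat g_0=1-\hat g_1$ and $\hat Q_a=\pi\hat R_a$. The fits are treated as fixed, as when they come from an independent sample. We call $(\mathcal W,\pi,\hat g,\hat Q)$ a *setting*.

**Standing assumptions.** Fix $J\ge1$, $\delta\in(0,1/4]$ and $r\in\{2,3,\dots,\infty\}$. We assume $0<q\le1/4$ and, for all $a$ and $w$,
$$\delta\le\pi/q\le1/\delta,\qquad g_a,\hat g_a\ge\delta,\qquad \delta\le R_a,\hat R_a\le1/\delta,\qquad Q_a,\hat Q_a\le1/3. \tag{1}$$
Constants in $\lesssim$ and $\asymp$ depend only on $J,\delta,r$ unless stated otherwise. In particular they do not depend on $q$ or $\mathcal W$.

**The estimation problem.** Let $\|\cdot\|_r$ be the $L^r$ norm under $E_1$. Given a setting and $\alpha,\beta\in[0,1/\delta]$, let $\mathcal P(\alpha,\beta,\tau)$ consist of the distributions above for which
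$$\max_a\|R_a-\hat R_a\|_r\le\alpha,\qquad \|g_1-\hat g_1\|_r\le\beta .$$
A level equal to $1/\delta$ imposes no restriction. The radius of an estimator $T$ on a class $\mathcal P$ is
$$\operatorname{rad}(T,\mathcal P)=\inf\{x\ge0:\ P(|T-\Psi(P)|\le x)\ge0.9\ \text{ for all }P\in\mathcal P\}.$$
The minimax radius is
$$\mathcal R=\sup_{\text{settings}}\ \inf_T\ \operatorname{rad}\big(T,\mathcal P(\alpha,\beta,\tau)\big).$$

For $\tau=0$, call $T$ *$B$-double robust* if its radius is at most $Bn^{-1/2}$ whenever one of the fits is exact, that is, on $\mathcal P(0,1/\delta,0)$ and on $\mathcal P(1/\delta,0,0)$. Define $\mathcal R_{DR}$ like $\mathcal R$, with the infimum restricted to such estimators.

**Notation.** Put $\nu=n^{-1/2}+\tau$, $j=\min(J,r-1)$, and
$$\Phi=\begin{cases}\alpha\beta^J,&r\ge J+1,\\ \beta^{r-1}(\alpha\wedge\beta),&r\le J.\end{cases}$$
Thus $\Phi\le\alpha\beta^j\lesssim\alpha\beta$.

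### 1.2 Overview of the article.

In Section 2 we compute the exact biases of the case-control weighted estimating function and of three functions that multiply observations within a matched set. Two of the new biases are nonnegative, exactly or up to a remainder.

In Section 3 we prove that no estimator improves in order on the best of these four. This determines $\mathcal R$ as a function of $n,\alpha,\beta,q$ and $\tau$.

In Section 4 we use the signs of the biases to choose among the estimators without knowing $\alpha$ or $\beta$. A second lower bound shows that, under conditional independence, the resulting rate is the best possible for a double robust estimator.

Section 5 contains extensions and limitations. The testing lemma behind both lower bounds is proved in the Appendix.

### Relevant literature.

Our starting point is the closed form double robust estimator in Section 3.4 of van der Laan (2008). Rose and van der Laan (2009) compared the corresponding targeted estimators under matched and unmatched sampling, and concluded that unmatched sampling may often be preferable.

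The minimax formulation with fixed initial fits, called structure-agnostic, is due to Balakrishnan, Kennedy and Wasserman (2023). The closest lower bound is that of Jin and Syrgkanis (2025), who proved the product rate optimal for treatment effects under prospective sampling. Liu, Mukherjee and Robins (2026) study admissibility in such models. Bonvini et al. (2024) add smoothness assumptions. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain refined rates from information about the learners' function classes. Our gains come from the sampling design and use neither kind of information.

Reducing bias with repeated observations that share a nuisance parameter is an established idea. See Waterman and Lindsay (1996) and, closest to our upper bounds, Bonhomme, Jochmans and Weidner (2024). It is related to the higher order constructions of Robins et al. (2008) and Mackey, Syrgkanis and Zadik (2018). Lee and Weidner (2021) pool observations to obtain bounds on treatment effects, and our function $H_g$ is of that type. Taking the minimum of upper bounds is familiar from Chernozhukov, Lee and Rosen (2013).

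We also borrow the comparison of estimators from Lepski (1991), moment matching priors from Lepski, Nemirovski and Spokoiny (1999), and the constrained risk viewpoint from Brown and Low (1996).

A matched set replicates the controls but has only one case, so in general second order bias cannot be removed completely. To our knowledge, the resulting minimax rates and the price of double robustness have not been determined before.

## 2 Estimating functions that use the whole matched set.

Fix an arm $a$ and drop it from the notation. Let $I_k=I(A_k=a)$, and for $k\ge1$ let $Z_k=(1-\pi)I_k$. By Bayes' rule,
$$E(I_0\mid W)=gR,\qquad E(Z_k\mid W)=g(1-Q).$$
Put
$$\Gamma=\frac{(1-\hat Q)I_0-\hat RZ_1}{\hat g},\qquad F_k=1-\frac{Z_k}{\hat g(1-\hat Q)} .$$
With empty products equal to one, define
$$\begin{aligned}
H_1&=\hat R+\Gamma,\\
H_Q&=\hat R+\Gamma\sum_{k=1}^J F_2\cdots F_k,\\
H_+&=H_Q+(1-\hat Q)\Big(\frac{I_0}{\hat g}-\hat R\Big)F_1\cdots F_J,\\
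H_g&=\frac1\pi\Big\{1-\frac{Z_1}{\hat g}\Big(2-\frac{\pi I_0+Z_2}{\hat g}\Big)\Big\}\qquad(J\ge2).
\end{aligned}$$

Averaged over the choice of control, $qH_1$ is the case-control weighted double robust function of van der Laan (2008).

Let $T_1,T_Q,T_+,T_g$ be the sample means of these functions, and let $b_1,b_Q,b_+,b_g$ be their biases for $\theta$ under conditional independence. We express the biases through
$$U=R-\hat R,\qquad V=1-\frac g{\hat g},\qquad S=\frac{\pi U}{1-\hat Q},\qquad D=S+(1-S)V .$$

**Theorem 1 (Exact biases).** *Assume exact matching, (1) and $\tau=0$. Then*
$$\begin{aligned}
E(H_1\mid W)-R&=-UV,\\
E(H_Q\mid W)-R&=\frac{U(S-D^J)}{1-S},\\
E(H_+\mid W)-R&=\frac{U(S-D^{J+1})}{1-S}-\hat R(1-\hat Q)D^{J+1},\\
E(H_g\mid W)-R&=\frac{(1-Q)V^2}{\pi}.
\end{aligned}$$
*On $\mathcal P(\alpha,\beta,0)$ we have*
$$|b_1|\le\alpha\|V\|_2\lesssim\alpha\beta,\qquad |b_Q|\lesssim q\alpha^2+\Phi,\qquad |b_+|\lesssim q\alpha^2+\beta^{j+1}. \tag{2}$$
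*If $J\ge2$ and $m=\min(\Phi,\beta^2/q)$, there are constants $C,L$, depending only on $J$ and $\delta$, such that*
$$0\le b_g\asymp\|V\|_2^2/q\lesssim\beta^2/q,\qquad -Cm\le b_Q\le Lq+Cm. \tag{3}$$

**Proof.** All expectations in this paragraph are conditional on $W$. Since $\hat QR=\hat RQ$ and $1-S=(1-Q)/(1-\hat Q)$,
$$E\Gamma=U(1-V),\qquad EF_k=D,\qquad E(1-\hat Q)\Big(\frac{I_0}{\hat g}-\hat R\Big)=U(1-V)-\hat R(1-\hat Q)D .$$
The factors in each product involve different subjects and are therefore independent. Also $1-D=(1-S)(1-V)$, so
$$(1-V)\sum_{i=0}^{k-1}D^i=\frac{1-D^k}{1-S}.$$
This gives the first three identities. For the fourth, $E(\pi I_0+Z_2)=g$, so $\pi EH_g=1-(1-Q)(1-V)(1+V)$.

By (1), $U$ and $V$ are bounded, $|S|\le1/2$, $|S|\lesssim q|U|$, and $|D|\le|S|+\tfrac32|V|$. The conditional biases of $H_Q$ and $H_+$ are therefore bounded in absolute value by constant multiples of
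$$qU^2+|U||V|^J\qquad\text{and}\qquad qU^2+|V|^{J+1}.$$
Hölder's inequality and boundedness give $E_1|U||V|^J\lesssim\alpha\beta^j$ and $E_1|V|^{J+1}\lesssim\beta^{j+1}$. If $r\le J$, we also have $E_1|U||V|^J\lesssim E_1|V|^r\lesssim\beta^r$. Hence $E_1|U||V|^J\lesssim\Phi$, and (2) follows.

The statement about $b_g$ is immediate. The upper bound on $b_Q$ in (3) follows from the last display, using either $E_1|U||V|^J\lesssim\Phi$ or $|U||V|^J\lesssim q+V^2/q$.

For the lower bound on $b_Q$, note that $US\ge\pi U^2\ge0$. Since
$$|D|^J\le2^{J-1}\{|S|^J+(\tfrac32|V|)^J\}\le|S|+C|V|^J,$$
we have $U(S-D^J)\ge-C|U||V|^J$. Since $|D^J-S^J|\le C|V|$ and $1-S^{J-1}\ge1/2$ for $J\ge2$, we also have
$$U(S-D^J)\ge\tfrac12\pi U^2-C|U||V|\ge-C'V^2/q .$$
Dividing by $1-S\in[1/2,3/2]$ and integrating completes the proof. □

**Remark on the signs.** With $x=gR$ and $z=g(1-Q)$, the target is $R=x/(\pi x+z)$, which is concave in $x$. A set has only one case, so the mean of any function of the set is affine in $x$. The functions $H_Q$ and $H_g$ estimate tangent lines to this curve, at the points suggested by $\hat Q$ and by $\hat g$ respectively. For $H_Q$ this holds up to the term in $D^J$. Both tangents lie above the curve, so the lower one is the more accurate.

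**Sampling error and dependence.** By (1), $H_1,H_Q,H_+$ and $qH_g$ are bounded. Chebyshev's inequality gives $K=K(J,\delta)$ such that the following event $\mathcal E$ has probability at least $0.9$. In both arms, $T_1,T_Q,T_+$ are within $Kn^{-1/2}$ of their means, and $T_g$ is within $Kn^{-1/2}/q$ of its mean.

Dependence of size $\tau$ changes the means of $T_Q$ and $T_+$ by $O(\tau)$, and that of $T_g$ by $O(\tau/q)$. It does not change the mean of $T_1$, which is additive over subjects.

We estimate $\Psi$ by truncating the estimates of $\theta_0,\theta_1$ to $[\delta,1/\delta]$ and substituting. Both choices of $\Psi$ are Lipschitz there, so it suffices to bound the error in one arm on $\mathcal E$.

## 3 The minimax rate for exactly matched designs.

**Theorem 2 (Minimax rate).** *Assume exact matching and (1). Uniformly in $n,q,\alpha,\beta,\tau$,*
$$\mathcal R\asymp\rho\equiv n^{-1/2}+\min\Big\{\alpha\beta,\ \ \nu+q\alpha^2+\beta^j(\alpha\wedge\beta),\ \ \frac{\beta^2+\nu}{q}\Big\}, \tag{4}$$
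*where the third entry is omitted if $J=1$.*

For $\tau=1$ this is $n^{-1/2}+\alpha\beta$. Thus case-control weighting is rate optimal, for every $J$ and $q$, when the dependence is unspecified.

The upper bound follows from Section 2. The first entry is attained by $T_1$ and the third by $T_g$. The second is attained by $T_Q$ if $\alpha\le\beta$, and by $T_+$ otherwise. The rest of this section proves the lower bound.

### 3.1 Reduction to a moment problem.

Take $\pi\equiv q$, $\hat g_1\equiv1/3$ and $\hat R_0\equiv\hat R_1\equiv1$. Put $\lambda=q/(1-q)\asymp q$ and $\ell=1/12$. We describe a category by a point $(u,v)\in[-\ell,\ell]^2$. Its exposure probability is $g=1/3+v$ in the population, $1/3+e$ among cases and $1/3+d$ among controls, where
$$e=v+u,\qquad d=v-\lambda u,\qquad\text{so that}\quad e=d+(1+\lambda)u .$$
These values are compatible because $qe+(1-q)d=v$. Then
$$R_1=1+\frac ug,\qquad R_0=1-u\kappa_0(v),\qquad R_1-R_0=u\kappa(v),$$
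with $\kappa_0=1/(1-g)$ and $\kappa=1/g+1/(1-g)$. Assumption (1) holds throughout the square.

The origin corresponds to exact fits. Under conditional independence, the law of a matched set is linear in the monomials $e^id^k$ with $i\le1$ and $k\le J$. We write $\sigma(f)$ for $\int f\,d\sigma$.

**Lemma 1 (Two priors).** *Let $\Pi_+,\Pi_-$ be finitely supported nonnegative measures on the square. Put $\sigma=\Pi_+-\Pi_-$ and $\Delta=|\sigma(u\kappa)|$. Suppose that, for some constant $C$:*

*(a) both total masses are at most $C$, and $\sigma(u)=\sigma(v)=0$;*

*(b) $|\sigma(e^id^k)|\le C\nu$ whenever $i\le1$, $k\le J$ and $i+k\ge2$;*

*(c) either $\Pi_-(u\kappa)=0$ or $|\sigma(u\kappa_0)|\le C\Delta$.*

*Let $\alpha_\pm\ge5\|u\|_{L^r(\Pi_\pm)}$ and $\beta_\pm\ge2\|v\|_{L^r(\Pi_\pm)}$, with no condition on a level equal to $1/\delta$. Then there is a setting in which every estimator satisfies*
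$$\operatorname{rad}(T,\mathcal P(\alpha_+,\beta_+,\tau))+\operatorname{rad}(T,\mathcal P(\alpha_-,\beta_-,\tau))\ge c\Delta,$$
*where $c>0$ depends only on $C$ and $J$.*

The proof is in the Appendix. Three observations simplify its use.

First, multiplying $\alpha$ and $\beta$ by a constant changes $\rho$ by a bounded factor. We may therefore assume that they are positive and below a small constant, and we need only verify $\|u\|\lesssim\alpha$ and $\|v\|\lesssim\beta$.

Second, when only $\sigma$ is specified, $\Pi_\pm$ are its positive and negative parts.

Third,
$$\kappa^{(k)}=k!\{(-1)^kg^{-k-1}+(1-g)^{-k-1}\}$$
does not vanish for $g\in[1/4,5/12]$. Write $\nabla_h^k$ for the $k$-th forward difference with step $h>0$. Then $\nabla_h^k\kappa$ has sign $(-1)^k$ and size $\asymp h^k$, while $|\nabla_h^k\kappa_0|\lesssim h^k$. In each of Constructions A–D, repeating the calculation of $\Delta$ with $\kappa_0$ in place of $\kappa$ therefore verifies (c).

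### 3.2 Proof of the lower bound in Theorem 2.

**The parametric term.** Take two categories with $\pi=q$, $g_1=1/2$, exact fits, and $(R_1,R_0)$ equal to $(5/4,3/4)$ and $(3/4,5/4)$. Give the first category probability $1/2\pm cn^{-1/2}$. For small $c$ the two sample distributions are within total variation $0.1$, while the values of $\Psi$ differ by $\asymp n^{-1/2}$. Hence $\mathcal R\gtrsim n^{-1/2}$. This also settles the case $\alpha\beta=0$.

Below, $[u,v]$ denotes the unit mass at $(u,v)$.

**Construction A: $\mathcal R\gtrsim\min(\alpha\beta,\nu)$.** Let
$$\sigma_1=[\alpha,\beta]+[-\alpha,-\beta]-[\alpha,-\beta]-[-\alpha,\beta].$$
For smooth $f$,
$$\sigma_1(f)=\int_{-\alpha}^{\alpha}\int_{-\beta}^{\beta}\partial_u\partial_vf\,dv\,du. \tag{5}$$
Thus $\sigma_1$ annihilates $u$ and $v$ and is $O(\alpha\beta)$ on each monomial. Moreover
$$|\sigma_1(u\kappa)|=2\alpha|\kappa(\beta)-\kappa(-\beta)|\asymp\alpha\beta .$$
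Apply Lemma 1 to $\min\{1,\nu/(\alpha\beta)\}\sigma_1$.

**Construction B: $\mathcal R\gtrsim\min(\lambda\alpha^2,\beta^2/\lambda)$.** Let $h=\min(\alpha,\beta/\lambda)$ and $\sigma=[h,\lambda h]+[-h,-\lambda h]$. Condition (a) holds by symmetry. On the support $d=0$, so every monomial in (b) vanishes. Finally,
$$\Delta=h|\kappa(\lambda h)-\kappa(-\lambda h)|\asymp\lambda h^2 .$$

**Construction C: if $\beta\le\lambda\alpha$, then $\mathcal R\gtrsim\alpha\beta$ for $J=1$, and $\mathcal R\gtrsim\min(\alpha\beta,\nu/\lambda)$ for $J\ge2$.** Let
$$\sigma_2=[\alpha,0]+[-\alpha,0],\qquad \sigma=\sigma_1+c_1\sigma_2,\qquad c_1=\frac{2(1-\lambda)\beta}{\lambda\alpha}\le2 .$$
The measure $\sigma_2$ annihilates $u$, $v$, $u\kappa$ and $u\kappa_0$, so $\Delta\asymp\alpha\beta$. Since $ed=v^2+(1-\lambda)uv-\lambda u^2$,
$$\sigma(ed)=4(1-\lambda)\alpha\beta-2c_1\lambda\alpha^2=0 .$$
For $J=1$ this verifies (b).

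For $J\ge2$, each remaining monomial has the form $f=d^2G$ with $G$ a polynomial. On the rectangle in (5) we have $|d|\le2\lambda\alpha$, and so
$$\partial_u\partial_vf=-2\lambda G+O(|d|)=O(\lambda).$$
Hence $|\sigma_1(f)|\lesssim\lambda\alpha\beta$. Also $c_1|\sigma_2(f)|\lesssim c_1\lambda^2\alpha^2\lesssim\lambda\alpha\beta$. Apply Lemma 1 to $\min\{1,\nu/(\lambda\alpha\beta)\}\sigma$.

**Construction D: $\mathcal R\gtrsim\beta^j(\alpha\wedge\beta)$.** By decreasing $\alpha$ we may assume $\alpha\le\beta$. Use the coordinates $(u,d)$. Let $\mu_\pm$ put mass $\binom Ji$ at
$$u=\pm(-1)^{J-i}\alpha,\qquad d=i\beta,\qquad i=0,\dots,J .$$
The two measures have the same $d$-marginal, and
$$\mu_\pm(uf(d))=\pm\alpha\nabla_\beta^Jf(0). \tag{6}$$
Let $\mu_0$ be the signed measure on the line $u=0$ defined by $\mu_0(f(d))=\nabla_\beta^{J+1}f(0)$. Set
$$\sigma=\mu_+-\mu_--\frac{2(1+\lambda)\alpha}{(J+1)\beta}\,\mu_0 .$$
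Its total variation is bounded. It annihilates $d^k$ for $k\le J$.

It also annihilates $ed^k=d^{k+1}+(1+\lambda)ud^k$ for $k\le J$. For $k<J$ this is immediate from (6). For $k=J$, the contribution $2(1+\lambda)\alpha J!\beta^J$ of $\mu_+-\mu_-$ is cancelled by the last term, because $\mu_0(d^{J+1})=(J+1)!\beta^{J+1}$. So (a) and (b) hold.

Since $v=d+\lambda u$,
$$\Delta=\alpha\,\big|\nabla_\beta^J\kappa(\lambda\alpha)+\nabla_\beta^J\kappa(-\lambda\alpha)\big|\asymp\alpha\beta^J .$$
This proves the claim for $r\ge J+1$.

For $r\le J$, carry out the same construction at the levels $\beta_0=\ell/(J+2)$ and $\alpha_0=\beta_0\alpha/\beta$, and multiply the measure by $\beta^r$. The $L^r$ norms of $u$ and $v$ are then $O(\alpha)$ and $O(\beta)$, and $\Delta\asymp\alpha\beta^{r-1}$.

**Conclusion.** Let $N$ be the minimum in (4).

If $\lambda\alpha\le\beta$, then
$$N\le\min(\alpha\beta,\nu)+q\alpha^2+\beta^j(\alpha\wedge\beta),$$
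and Constructions A, B and D cover the three terms.

If $\beta\le\lambda\alpha$ and $J=1$, Construction C gives $\mathcal R\gtrsim\alpha\beta\ge N$. If $\beta\le\lambda\alpha$ and $J\ge2$, Constructions B and C give
$$\mathcal R\gtrsim\frac{\beta^2}q+\min\Big(\alpha\beta,\frac\nu q\Big)\ge\min\Big\{\alpha\beta,\frac{\beta^2+\nu}q\Big\}\ge N. \tag{7}$$
This completes the proof. □

## 4 The best rate for a double robust estimator.

The estimator used for Theorem 2 depends on $\alpha$ and $\beta$, which are rarely known. It can also perform poorly when one fit is exact and the other is worse than assumed. We now ask how much can be gained while keeping double robustness. Throughout this section $\tau=0$, so $\nu=n^{-1/2}$.

### 4.1 An estimator that does not use the error levels.

For $J=1$ let $T^*=T_1$. For $J\ge2$ put $h=K\nu/q$ and define, in each arm,
$$T'=\begin{cases}T_1,&|T_g-T_1|\le4h,\\ T_g,&\text{otherwise,}\end{cases}\qquad T''=\min(T',T_Q),\qquad T^*=\max(T'',T_Q-Lq).$$
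The first step discards the noisy $T_g$ unless it clearly disagrees with $T_1$. The second selects the lower of two approximate upper bounds. The third limits the downward correction of $T_Q$ to $Lq$.

**Theorem 3 (Double robust minimax rate).** *Assume exact matching, (1) and $\tau=0$. Let*
$$\rho_{DR}=n^{-1/2}+\min\Big\{\alpha\beta,\ \ q\alpha^2+\Phi+\min(\alpha n^{-1/4},q),\ \ \frac{\beta^2+n^{-1/2}}q\Big\}, \tag{8}$$
*where the third entry is omitted if $J=1$.*

*(i) In every setting, the estimator of $\Psi$ based on $T^*$ has radius $\lesssim\rho_{DR}$ on $\mathcal P(\alpha,\beta,0)$, for all $\alpha,\beta,r$ simultaneously. In particular it is $B_0$-double robust for a constant $B_0$.*

*(ii) For each fixed $B\ge B_0$, $\mathcal R_{DR}\asymp\rho_{DR}$, with constants that may also depend on $B$.*

Part (ii) applies even to estimators that are told $\alpha$ and $\beta$.

**Proof of (i).** The case $J=1$ follows from (2), because then $\Phi=\alpha\beta$. Let $J\ge2$, work on $\mathcal E$, and put
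$$M=\min\{\alpha\beta,\ q\alpha^2+\Phi+\alpha\sqrt\nu,\ (\beta^2+\nu)/q\}.$$
The quantity $m$ in (3) satisfies $m\lesssim M$.

*Step 1.* At least one of the following holds:

(I) $0\le T'-\theta\le2b_g$;

(II) $b_g\le5h$ and $|T'-\theta|\le\min(|T_1-\theta|,10h)$.

To see this, note that $|T_g-\theta-b_g|\le h$ and $|T'-\theta-b_g|\le5h$. If $b_g>5h$, then (I) holds. Suppose $b_g\le5h$.

- If $T'=T_1$, then (II) holds.
- If $T'\ne T_1$ and $b_g\ge h$, then $T'=T_g$ and (I) holds.
- If $T'\ne T_1$ and $b_g<h$, then $|T_g-\theta|\le2h$ and $|T_g-T_1|>4h$. Hence $|T_1-\theta|>2h$, and (II) holds.

*Step 2.* We show that $|T''-\theta|\lesssim\nu+M$. By (3),
$$T_Q-\theta\ge-C(\nu+M). \tag{9}$$
In case (I), the same lower bound holds for $T''-\theta$. Also, by (2) and (3),
$$T''-\theta\le C\{\nu+\min(\beta^2/q,\ q\alpha^2+\Phi)\}\lesssim\nu+M,$$
where we used $\min(\beta^2/q,q\alpha^2)\le\alpha\beta$ and $\Phi\lesssim\alpha\beta$.

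In case (II), the inequality $b_g\le5h$ and (3) give $\|V\|_2^2\lesssim\nu$. By (2),
$$|T'-\theta|\lesssim\nu+\min(\alpha\beta,\ \alpha\sqrt\nu,\ \nu/q)\lesssim\nu+M .$$
Together with (9), this proves the claim.

*Step 3.* By (3), $T_Q-Lq\le\theta+C(\nu+M)$. Taking the maximum with $T''$ therefore preserves the bound of Step 2, so $|T^*-\theta|\lesssim\nu+M$.

Moreover $T^*\in[T_Q-Lq,T_Q]$, so (2) gives $|T^*-\theta|\lesssim\nu+q+\Phi$. The smaller of these two bounds is $\lesssim\rho_{DR}$. Finally, $\rho_{DR}=n^{-1/2}$ when $\alpha\beta=0$. □

### 4.2 The lower bound for double robust estimators.

**Proof of Theorem 3(ii).** The upper bound is part (i). For the lower bound we have $\mathcal R_{DR}\ge\mathcal R\gtrsim\nu$, and we may again take $\alpha,\beta$ positive and small.

If $\beta\le\lambda\alpha$, Construction C and (7) already give $\mathcal R\gtrsim\rho_{DR}$. So assume $\lambda\alpha\le\beta$. Construction B gives $\mathcal R_{DR}\gtrsim\lambda\alpha^2$, and it remains to show that
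$$\mathcal R_{DR}\gtrsim\Phi\qquad\text{and}\qquad\mathcal R_{DR}\gtrsim\min(\alpha\beta,\ \alpha\sqrt\nu,\ \lambda).$$

We apply Lemma 1 with $\Pi_-$ supported on $u=0$ or on $v=0$. One fit is then exact, and a $B$-double robust estimator has radius at most $B\nu$ on the corresponding class. The lemma yields $\mathcal R_{DR}+B\nu\gtrsim\Delta$, and hence $\mathcal R_{DR}\gtrsim\Delta$. In both constructions $\Pi_-(u\kappa)=0$, so (c) holds.

**Construction E: imitating an exact outcome regression.** For $r\le J$, Construction D gives $\mathcal R\gtrsim\Phi$. Let $r\ge J+1$. Take $\Pi_+=\mu_+$ from Construction D, now without requiring $\alpha\le\beta$. On its support $|v|\le(J+1)\beta$.

Let $\zeta$ be the signed measure representing the divided difference at the $J+2$ nodes $0,\beta,\dots,J\beta,\ell$. Its weight at a node $x$ is $\prod_{x'\ne x}(x-x')^{-1}$. It annihilates $d^k$ for $k\le J$, and $\zeta(d^{J+1})=1$. The weight at $\ell$ is positive, and the other weights are $O(\beta^{-J})$.

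On the line $u=0$ define
$$\Pi_-=(d\text{-marginal of }\mu_+)+(1+\lambda)\alpha J!\beta^J\zeta .$$
The masses $\binom Ji\ge1$ change by $O(\alpha)$, so $\Pi_-$ is nonnegative for small $\alpha$. By (6), $\Pi_+$ and $\Pi_-$ agree on $d^k$ and $ed^k$ for all $k\le J$. Furthermore,
$$\Pi_+(u\kappa)=\alpha\nabla_\beta^J\kappa(0)+O(\lambda\alpha^2).$$
Therefore $\alpha\beta^J\lesssim\Delta+\lambda\alpha^2\lesssim\mathcal R_{DR}$.

**Construction F: imitating an exact treatment mechanism.** Put $t=\min(\beta,\sqrt\nu,\lambda/\alpha)$. We must show that $\mathcal R_{DR}\gtrsim\alpha t$. If $t\le\lambda\alpha$, this follows from $\mathcal R_{DR}\gtrsim\lambda\alpha^2$. Otherwise let
$$\Pi_+=[\alpha,-t]+[-\alpha,t],\qquad \Pi_-=c_2\big([\ell,0]+[-\ell,0]\big),\qquad c_2=\frac{\alpha(t+\lambda\alpha)}{\lambda\ell^2}\le\frac2{\ell^2}.$$
Condition (a) holds by symmetry. Both measures give $ud$ the value $-2\alpha(t+\lambda\alpha)$. Also
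$$\Pi_+(d^2)=2(t+\lambda\alpha)^2\le8\nu,\qquad \Pi_-(d^2)=2\lambda\alpha(t+\lambda\alpha)\le4\nu .$$
Since $ed=d^2+(1+\lambda)ud$, and every other monomial in (b) is divisible by $d^2$, condition (b) holds. Finally,
$$\Delta=\alpha|\kappa(t)-\kappa(-t)|\asymp\alpha t .$$
This completes the proof. □

### 4.3 Consequences for common and rare outcomes.

When the incidence is not small, no thresholds are needed.

**Corollary 1.** *Assume exact matching, (1), $\tau=0$ and $q\ge q_*>0$, and allow constants to depend on $q_*$. Put $\varepsilon=\alpha\wedge\beta$. If $J=1$, then $\mathcal R\asymp n^{-1/2}+\alpha\beta$. If $J\ge2$, then*
$$\mathcal R\asymp n^{-1/2}+\varepsilon^2+\varepsilon\beta^j,$$
*and using $\min(T_Q,T_g)$ in each arm attains this rate for all $\alpha,\beta,r$ simultaneously.*

**Proof.** For $J=1$ use (4) and $\alpha^2+\beta(\alpha\wedge\beta)\ge\alpha\beta$.

For $J\ge2$, each entry of the minimum in (4) is $\gtrsim\varepsilon^2+\varepsilon\beta^j$, which gives the lower bound. On $\mathcal E$ the error of $\min(T_Q,T_g)$ is at most $|\min(b_Q,b_g)|+Cn^{-1/2}$. Since $b_g\ge0$, we have $|\min(b_Q,b_g)|\le|b_Q|\lesssim\alpha^2+\alpha\beta^j$. By (3), it is also $\lesssim\beta^2$. Use the first bound if $\alpha\le\beta$ and the second otherwise. □

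Under the conditions of Corollary 1, and provided $\beta^j\le\alpha$, a second matched control thus replaces the product of the two errors by the square of the smaller one. The analyst need not know which error is smaller.

The following table evaluates (4) and (8) for $J=2$ and $\tau=0$. The last three columns give orders of magnitude.

| $r$ | $q$ | $\alpha$ | $\beta$ | Case-control weighting | Best double robust | Best of all |
|---|---|---|---|---|---|---|
| 2 | fixed | $1$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 3 | fixed | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-3/8}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 2 | $n^{-1/4}$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| 3 | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ |

In the last row the three rates are distinct. Any estimator attaining $\rho$ for all $(\alpha,\beta)$ would be double robust. That row therefore shows that no single estimator attains (4) at all error levels, uniformly in $q$.

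The rate is also not monotone in the incidence. For $J\ge2$, $\tau=0$, $\alpha=1$ and $\beta=n^{-1/4}$, (4) becomes
$$\rho\asymp n^{-1/2}+\min(q,\ n^{-1/2}/q).$$
In this example root-$n$ estimation is possible for common outcomes and for very rare ones. At $q=n^{-1/4}$, case-control weighting cannot be improved in rate.

## 5 Summary, discussion and extensions.

For exactly matched designs satisfying (1), Theorem 2 gives the largest possible improvement in rate over case-control weighting. Under conditional independence, Theorem 3 gives the largest improvement that retains double robustness.

**Unmatched sampling.** Consider Case-Control Design I with independent subjects, under (1) and with the same known quantities. Its minimax radius is $\asymp n^{-1/2}+\alpha\beta$ for every fixed $J$.

For the upper bound, the weighted double robust function divided by $q$ is bounded, because $\hat Q\le q/\delta^2$, and its bias is $-E_1UV$. For the lower bound, use the parametric argument of Section 3.2 and the unscaled measure $\sigma_1$. Condition (b) of Lemma 1 is not needed in this design, as noted at the end of the Appendix. Thus, in this minimax sense, exact matching is never worse in order than unmatched sampling, and it can be polynomially better.

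**Dependence among the controls only.** Suppose the controls may depend on each other arbitrarily but are conditionally independent of the case. The rates are then those for $J=1$ and $\tau=0$. One control suffices for the upper bounds, and making all controls identical gives the lower bounds.

**Limitations.** The lower bounds are worst cases over settings. Their nonparametric terms use fits with no exposure effect, and so many categories that matched sets rarely share one. They do not conflict with asymptotic efficiency of case-control weighting for a fixed number of categories.

The upper bounds require matching on all adjustment covariates. We do not claim that the new estimators attain the semiparametric variance bound, and we have not tracked how the constants depend on $J$ or $\delta$.

## Appendix: Proof of the two priors lemma.

We may assume $\Delta>0$. Let $\eta\in(0,1]$ be a small constant depending on $C$ and $J$. Let $\bar\Pi_\pm$ be the probability measure obtained from $\eta\Pi_\pm$ by adding mass at the origin.

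Let $W$ be uniform on $N$ categories. As $\pi\equiv q$, the marginal incidence is $q$, and $W$ is also uniform among cases and among controls. Under hypothesis $\pm$, draw the points $(u_w,v_w)$ independently from $\bar\Pi_\pm$.

**Laws within a category.** Let $p_{u,v}$ be the product of one Bernoulli$(1/3+e)$ law and $J$ Bernoulli$(1/3+d)$ laws. All these success probabilities lie in $[1/6,1/2]$, so every cell of $p_{u,v}$ has probability at least $6^{-J-1}$. Put
$$\Lambda=\int p_{u,v}\,d(\bar\Pi_+-\bar\Pi_-)=\eta\int(p_{u,v}-p_{0,0})\,d\sigma .$$
Each cell of $p_{u,v}-p_{0,0}$ is a fixed linear combination of the nonconstant monomials $e^id^k$. By (a) and (b), $\|\Lambda\|_1\le C'\eta\nu$. By (a), $\Lambda$ has total mass zero and all its one-dimensional marginals vanish.

Under $+$, give each category the set law $p_{u,v}$. Under $-$, give it
$$p_{u,v}+(\tau/\nu)\Lambda .$$
For small $\eta$ this is a probability law. It has the same marginals as $p_{u,v}$ and is within total variation $\tau$ of it.

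**The hypotheses are hard to distinguish.** After averaging over the priors, the two set laws differ by $(1-\tau/\nu)\Lambda$, whose norm is at most $C'\eta n^{-1/2}$. Cell probabilities are bounded below, so the $\chi^2$ divergence is $O(\eta^2/n)$. For small $\eta$, the $n$-fold products are therefore within total variation $0.1$.

The category labels have the same distribution under both hypotheses, and they are distinct except with probability at most $n^2/N$. Given distinct labels, the exposure vectors are independent draws from the averaged set law. Hence the two mixture distributions of the data are within total variation $0.1+n^2/N$.

**The parameter values are separated.** Let $\bar\theta_a^\pm=\bar\Pi_\pm(R_a)$, and let $\bar\Psi^\pm$ be the corresponding parameter values. For the scaled risk difference, $|\bar\Psi^+-\bar\Psi^-|=\eta\Delta$. For the relative risk,
$$\bar\Psi^+-\bar\Psi^-=\frac{\eta\,\sigma(u\kappa)}{\bar\theta_0^+}+\frac{\eta^2\,\Pi_-(u\kappa)\,\sigma(u\kappa_0)}{\bar\theta_0^+\bar\theta_0^-}.$$
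Here $\bar\theta_0^\pm\in[6/7,8/7]$. By (a) and (c), the second term is $O(\eta^2\Delta)$. For either parameter and small $\eta$, we thus have $G\equiv|\bar\Psi^+-\bar\Psi^-|\ge\eta\Delta/2$.

**Conclusion.** We have $|R_a-1|\le4|u|$ and $|g_1-\hat g_1|=|v|$. By the law of large numbers, with prior probability tending to one as $N\to\infty$, the sampled distribution lies in $\mathcal P(\alpha_\pm,\beta_\pm,\tau)$ and its parameter is within $G/8$ of $\bar\Psi^\pm$. For $r=\infty$, and for a level equal to $0$ or $1/\delta$, the corresponding norm constraint holds surely. Choose $N$ so that both prior probabilities exceed $0.9$ and $n^2/N\le0.1$.

Suppose some $T$ has radii $x_+$ and $x_-$ on the two classes with $x_++x_-<G/2$. The events $\{|T-\bar\Psi^\pm|\le x_\pm+G/4\}$ are disjoint, and each has probability at least $0.8$ under its own mixture. The mixtures are then at total variation distance at least $0.6$, which contradicts the bound $0.2$. Therefore $x_++x_-\ge\eta\Delta/4$. □

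In Design I, all $n(J+1)$ subjects fall in distinct categories with probability tending to one. Under either mixture their exposures are then independent Bernoulli variables, whose means agree across the two hypotheses by (a). The proof therefore goes through without condition (b).

## References

S. Balakrishnan, E.H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024; revised 2026.

M. Bonvini, E.H. Kennedy, O. Dukes, and S. Balakrishnan. Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525, 2024.

L.D. Brown and M.G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

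V. Chernozhukov, S. Lee, and A.M. Rosen. Intersection bounds: estimation and inference. *Econometrica*, 81:667–737, 2013.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *Conference on Learning Theory*, 2025. arXiv:2402.14264.

S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, 2021.

O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466, 1991.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

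L. Liu, R. Mukherjee, and J.M. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391, 2026.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*, 2018.

J.M. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. IMS, 2008.

S. Rose and M.J. van der Laan. Why match? Investigating matched case-control study designs with causal effect estimation. *International Journal of Biostatistics*, 5(1), 2009.

M.J. van der Laan. Estimation based on case-control designs with known incidence probability. U.C. Berkeley Division of Biostatistics Working Paper 234, 2008.

R.P. Waterman and B.G. Lindsay. Projected score methods for approximating conditional scores. *Biometrika*, 83:1–13, 1996.
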